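# ON GLOBAL POLICY SEARCH IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulation-based control of Markov decision processes with Polish state and action spaces, whose transition laws have bounded densities with respect to an unknown measure. We give a polynomial-time algorithm that competes with all policies at once. Its average cost exceeds that of a given policy by at most $\epsilon$, plus twice the error with which the critic can represent the differential cost of that one policy. No ergodicity assumption or exploratory distribution is needed. Nonlinear critics are handled through an oracle for linear optimization. We also prove that, unless NP = RP, an actor with a classification oracle cannot achieve this without a critic.

## 1. Introduction.

Large dynamic programming problems are usually approached by fixing a family of policies, a family of value functions, or both. Konda and Tsitsiklis [8] showed how to match the two families so that an actor, advised by a critic, follows the gradient of the average cost. One of their motivations was that a good approximate value function need not produce a good policy. Their theorem, however, concerns stationary points. It leaves open when a critic allows us to do as well as the *best* policy in the family, with a reasonable amount of computation. Later answers are mainly of two kinds.

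(a) Some methods are efficient, but need approximations that are good for many policies. They assume that the family is closed under policy improvement [2, 6], that the critic is accurate at every iterate [1], or that the dynamics belong to a known linear or low-rank class [5, 11]. Approximate linear programming [3] needs only one function to be representable, but it must be the optimal value function. Approximation errors are typically multiplied by a horizon or by a measure of distribution mismatch.

(b) Other methods need only one good policy, but come with bounds on samples rather than on time. The planner in [19] competes with any deterministic policy whose value function is linear in given features. The method in [9] finds the best policy in a family for block MDPs, given a simulator and an exploratory distribution; the distribution alone does not suffice [9, 10]. The computational obstacle is real: planning is NP-hard even when the optimal value function is exactly linear [7].

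The closest result to ours is that of Mhammedi, Foster and Rakhlin [12]. They use the same kind of simulator and the same condition on the dynamics, which they call pushforward coverability. Their oracle-efficient algorithm requires either that the value functions of *all* policies be representable, or that the *optimal* one be representable and that there be a gap between the best action and the others.

In this paper, we show that it is enough to represent the value function of *a single policy*. That policy may be unknown and suboptimal, and no gap is needed. The average cost of our controller is at most

$$\inf_\theta\,\{\bar\alpha(\theta)+2e(\theta)\}+\epsilon ,$$

where $\bar\alpha(\theta)$ is the average cost of policy $\theta$ and $e(\theta)$ is the uniform approximation error for its differential cost. No horizon, mixing time or dimension multiplies $e(\theta)$. For the optimal policy, a bound of this form was obtained in [18] at certain fixed points of state aggregation. To our knowledge, no polynomial-time guarantee of the present kind was known for general features.

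The algorithm rests on the following observation. The functions that certify a given level of performance form a nonconvex set, but the critic never has to find one of them. It can fit a *different* function for every state-action pair that the actor considers, and each fit is a convex problem. The function is chosen before the next state is drawn, so it only has to be reliable on average over that state. Bounded densities ensure that it usually is.

Several ingredients are borrowed. Random grids come from [17], penalized Bellman inequalities from [4], distributionally robust bounds from [15], and optimistic fits at individual pairs from [12, 20]. The counting argument in Section 5 is a simple form of the coverability argument of [21].

The result has a price. Unlike the algorithms of [8], ours restarts the simulator from states already seen, and its actor is a lookahead rule that simulates at decision time. The degree of the polynomial is also large.

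Section 2 contains the assumptions, and Section 3 the algorithm and the main theorems. Sections 4 and 5 analyze the critic and the actor. Section 6 shows that the critic cannot be dispensed with. The Appendix recalls two standard inequalities.

## 2. Markov decision processes and approximation architectures.

Let the state space $\mathbb X$ and the action space $\mathbb U$ be Polish. Let $p(dy|x,u)$ be a transition kernel and $c:\mathbb X\times\mathbb U\to[0,1]$ a measurable cost. We write

$$(Pf)(x,u)=\int f(y)\,p(dy|x,u).$$

Neither $p$ nor $c$ is known. A *simulator* accepts a previously encountered state $x$ and an action $u$. Using fresh randomness, it returns a pair $(C,Y)$, where $C\in[0,1]$ has mean $c(x,u)$ and $Y$ has law $p(\cdot|x,u)$.

ASSUMPTION 2.1. (Bounded densities) *There are a probability measure $\xi$ on $\mathbb X$ and a constant $\kappa$ such that $p(\cdot|x,u)\le\kappa\,\xi(\cdot)$ for all $(x,u)$.*

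The algorithm knows $\kappa$ but has no access to $\xi$. No continuity is assumed.

For instance, suppose that the measures $p(\cdot|x,u)$ span a space of dimension $q$, as in block and low-rank MDPs. Choose $q$ of them whose determinant, in a fixed basis, is at least half the supremum in absolute value. By Cramer's rule, each of the others is a combination of these with coefficients in $[-2,2]$. Hence we may take $\kappa=2q$. On the other hand, $\kappa$ can be exponential in the dimension for systems with small local noise. The hardness result of [7] shows that some restriction on the dynamics is needed.

Fix a probability measure $\nu$ on $\mathbb U$ from which we can sample, and a constant $B\ge1$. We compete with randomized stationary policies (RSPs) that have densities $\mu_\theta(u|x)\le B$ with respect to $\nu$. If $\mathbb U$ is finite, we take $\nu$ uniform and $B=|\mathbb U|$, and then every RSP qualifies. For bounded measurable $f$, define

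$$(Tf)(x)=\min_{\mu}\int (c+Pf)(x,u)\,\mu(u)\,\nu(du),$$

where $\mu$ ranges over probability densities bounded by $B$. The minimum is attained by filling the lowest level sets of the integrand first. The operator $T$ is monotone and commutes with the addition of constants. For finite $\mathbb U$, it is the usual Bellman operator.

The critic is given a class $\mathcal F$ of functions on $\mathbb X$. Our benchmark is

$$\alpha_{\mathcal F}=\inf_{f\in\mathcal F}\ \sup_x\,\{(Tf)(x)-f(x)\}.$$

LEMMA 2.2. *Let $\mu_\theta\le B$ be an RSP for which the Poisson equation*

$$\bar\alpha(\theta)+V_\theta(x)=\int(c+PV_\theta)(x,u)\,\mu_\theta(u|x)\,\nu(du)$$

*has a bounded solution $V_\theta$. Let*

$$e(\theta)=\inf_{f\in\mathcal F,\ b\in\mathbb R}\ \sup_x|V_\theta(x)-f(x)-b|.$$

*Then $\alpha_{\mathcal F}\le\bar\alpha(\theta)+2e(\theta)$.*

*Proof.* If $|V_\theta-f-b|\le\eta$, then

$$Tf\le TV_\theta-b+\eta\le V_\theta+\bar\alpha(\theta)-b+\eta\le f+\bar\alpha(\theta)+2\eta.\qquad\square$$

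ASSUMPTION 2.3. (Critic architecture) *There is a class $\mathcal H\supset\mathcal F$ of measurable functions from $\mathbb X$ to $[-R,R]$ with the following properties.*

*(a) For some $d\ge1$, all $N$, and all $y_1,\dots,y_N$,*

$$\mathbf E\Big[\sup_{f\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_if(y_i)\Big]\le R\sqrt{d/N},$$

*where the $\sigma_i$ are independent uniform signs.*

*(b) Given finitely many states $y_i$, real numbers $a_i$, and $\delta>0$, an oracle returns the values at the $y_i$ of some $\hat f\in\mathcal H$ with*

$$\sum_ia_i\hat f(y_i)\ge\sup_{f\in\mathcal F}\sum_ia_if(y_i)-\delta.$$

We take the oracle to be measurable and $\mathcal H$ to be pointwise separable, so that all suprema below are random variables. The class $\mathcal F$ need not be convex. Running time is measured in arithmetic operations and in calls to the simulator, the oracle, and the sampler for $\nu$.

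*Example 2.4.* Let $\phi:\mathbb X\to\mathbb R^m$ have Euclidean norm at most one, and let $\mathcal F=\mathcal H=\{r'\phi:|r|\le R\}$. Part (a) holds with $d=1$. The oracle points $r$ in the direction of $\sum_ia_i\phi(y_i)$. In this case our algorithm runs in polynomial time with no oracle at all.

This covers the architecture suggested in [8], which combines the features $\psi_\theta=\nabla\ln\mu_\theta$ with features of the state alone. Suppose that $\tilde r'\psi_\theta+r'\phi$ is uniformly within $\eta$ of $Q_\theta=c-\bar\alpha(\theta)+PV_\theta$. Since $\psi_\theta$ has mean zero under $\mu_\theta$, averaging over the action gives $e(\theta)\le\eta$. This is needed at only one $\theta$, however nonconvex $\bar\alpha(\cdot)$ may be.

*Example 2.5.* Let $\mathbb U$ and the parameter set $\Theta$ be finite, and let $\phi^1,\dots,\phi^m$ be state-action features bounded by one. Let $\mathcal F=\mathcal H$ be the convex hull of the functions $\pm R\sum_u\mu_\theta(u|x)\phi^j(x,u)$. Part (a) holds with $d=2\ln(2m|\Theta|)$. Part (b) takes $2m$ calls to a *classification oracle*, which minimizes $\sum_{i,u}a_{iu}\mu_\theta(u|y_i)$ over $\theta$. If $Q_\theta$ is uniformly within $\eta$ of $r'\phi$, with $\sum_j|r^j|\le R$, then $e(\theta)\le\eta$.

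## 3. An actor-critic algorithm.

We first consider a problem with $H$ stages and initial state $x_0$. Given $\epsilon\in(0,1]$, let

$$D=H+2R,\qquad\delta=\frac{\epsilon}{9H},\qquad K=\Big\lceil\frac{2D\kappa}\delta\Big\rceil,\qquad\gamma=\frac\delta K,$$

$$N=\Big\lceil\frac{(8d+4t)D^2}{\gamma^2}\Big\rceil,\qquad A=\Big\lceil\frac{2BDt}\delta\Big\rceil,$$

where $t$ is the smallest positive integer for which

$$7HK^2NA\,e^{-t}\le\delta/H.\tag{3.1}$$

Since $N$ and $A$ grow linearly in $t$, this integer is logarithmic in the other parameters. Define

$$\mathcal G_0=\{f+b: f\in\mathcal F,\ |b|\le H+R\},\qquad\mathcal G=\{f+b: f\in\operatorname{conv}\mathcal H,\ |b|\le H+R\}.$$

All these functions are bounded by $D$. We write $z^+=\max(z,0)$, and $[z]_a^b$ for the projection of $z$ onto $[a,b]$.

The algorithm runs for $K$ rounds. In round $k$, the critic builds one data set for each stage. These data sets define the decision rules of the actor, which then generates one trajectory $(X_h^k,U_h^k)$, $0\le h<H$, from $x_0$.

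**Critic.** For $h=H-1,\dots,0$ in this order, and for each $j<k$, call the simulator $N$ times at $(X_h^j,U_h^j)$, obtaining states $Y_{j1},\dots,Y_{jN}$. Label each $Y_{ji}$ with the value $G_{ji}$ returned by an independent call, at $Y_{ji}$, of the current round's rule for stage $h+1$. If $h=H-1$, the labels are zero. The pairs $(Y_{ji},G_{ji})$ form the data set for stage $h$. All data sets are drawn afresh in every round, and in the first round they are empty.

**Actor.** The rule for stage $h$, called at a state $x$, draws $A$ independent actions from $\nu$. For each such action $u$, it does the following.

(i) It calls the simulator $N$ times at $(x,u)$, obtaining a mean cost $\bar C$ and states $Y_1,\dots,Y_N$.

(ii) Using the data set for stage $h$, it forms the convex functional

$$J(g)=\frac1N\sum_{i=1}^Ng(Y_i)+\frac1N\sum_{j<k}\sum_{i=1}^N\big(G_{ji}-g(Y_{ji})\big)^+,\tag{3.2}$$

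and finds $\hat g\in\mathcal G$ with

$$J(\hat g)\le\inf_{g\in\mathcal G_0}J(g)+2\delta.\tag{3.3}$$

(iii) It gives $u$ the score $\bar C+[J(\hat g)]_0^{H-h-1}$.

The rule returns an action with the smallest score, together with that score as its *value*. The value lies in $[0,H-h]$.

The output of the algorithm consists of the rules of one round, chosen uniformly at random. A rule consults only its own stored data set and never calls another rule. For this reason the work does not grow exponentially with $H$.

To interpret (3.2), note that the second term asks $g$ to lie above the labels, while the first asks it to be small at the successors of $(x,u)$. If earlier trajectories cover these successors, then $J(\hat g)$ is a trustworthy bound on the future cost. If they do not, it may be too low, and the actor is drawn to explore.

We call a sequence $v_0,\dots,v_H$ of bounded measurable functions a *certificate* if

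$$v_H=0,\qquad v_h\ge Tv_{h+1}\quad(0\le h<H),$$

and each of $v_1,\dots,v_{H-1}$ is an element of $\mathcal F$ plus a constant. Since $c\ge0$, all the $v_h$ are nonnegative. The cost-to-go functions of any Markov policy with densities bounded by $B$ satisfy the displayed conditions. They therefore form a certificate whenever the critic can represent them.

THEOREM 3.1. (Finite horizon) *Under Assumptions 2.1 and 2.3, the algorithm and the rules it outputs run in time polynomial in $H,R,d,B,\kappa$ and $1/\epsilon$. If the output is used from $x_0$, then for every certificate,*

$$\mathbf E\Big[\sum_{h=0}^{H-1}c(X_h,U_h)\Big]\le v_0(x_0)+\epsilon .$$

*The expectation includes the randomness of the algorithm.*

For the average cost problem with tolerance $\epsilon$, let $H=\lceil(2R+1)/\epsilon\rceil$. At times $0,H,2H,\dots$, the controller runs the above algorithm from the current state, with accuracy parameter $1$. It then follows the output for $H$ steps.

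THEOREM 3.2. (Average cost) *Under Assumptions 2.1 and 2.3, the work per step of this controller is polynomial in $R,d,B,\kappa$ and $1/\epsilon$. From every initial state, its expected average cost over the first $n$ steps is at most $\alpha_{\mathcal F}+\epsilon$ whenever $H$ divides $n$. Moreover, with probability 1,*

$$\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}c(X_i,U_i)\le\alpha_{\mathcal F}+\epsilon\le\inf_\theta\,\{\bar\alpha(\theta)+2e(\theta)\}+\epsilon,$$

*where the infimum is over all RSPs as in Lemma 2.2.*

## 4. Analysis of the critic.

We first show that (3.3) can be achieved efficiently. We then bound the returned values from above and from below.

### 4.1. The fitting problem.

LEMMA 4.1. *A function satisfying (3.3) can be found with $S=\lceil(2DK/\delta)^2\rceil$ oracle calls and $O(SKN)$ further operations.*

*Proof.* For weights $w_{ji}\in[0,1]$, let

$$L(w,g)=\frac1N\sum_ig(Y_i)+\frac1N\sum_{j,i}w_{ji}\big(G_{ji}-g(Y_{ji})\big).$$

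Then $J(g)=\max_wL(w,g)$, and $L$ is affine in $g$. Start from $w^1=0$. At step $s$, one oracle call and the choice of an endpoint for $b$ give $g_s\in\mathcal G$ with

$$L(w^s,g_s)\le\inf_{g\in\mathcal G_0}L(w^s,g)+\delta\le\inf_{g\in\mathcal G_0}J(g)+\delta.$$

Update the weights by

$$w_{ji}^{s+1}=\Big[w_{ji}^s+\frac{G_{ji}-g_s(Y_{ji})}{2D\sqrt S}\Big]_0^1 .$$

Let $\hat g$ be the average of $g_1,\dots,g_S$. Since $|G_{ji}-g_s(Y_{ji})|\le2D$, Lemma A.2 applies to each of the fewer than $KN$ coordinates. Therefore

$$J(\hat g)=\max_w\frac1S\sum_sL(w,g_s)\le\frac1S\sum_sL(w^s,g_s)+\frac{2DK}{\sqrt S}\le\inf_{g\in\mathcal G_0}J(g)+2\delta.\qquad\square$$

### 4.2. Sampling errors.

Fix a certificate $v_0,\dots,v_H$. It is used only in the analysis.

Consider round $k$ and stage $h$, and hold the data set for stage $h+1$ fixed. Let $G$ be the random value returned by the rule for stage $h+1$ at a state $y$, with $G=0$ if $h=H-1$. Averaging over the randomness of that call only, define

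$$\bar G^k_{h+1}(y)=\mathbf E[G],\qquad\ell_g(y)=\mathbf E\big[(G-g(y))^+\big].$$

For every $g\in\mathcal G$,

$$\bar G^k_{h+1}\le g+\ell_g,\qquad0\le\ell_g\le2D.\tag{4.1}$$

Let $\mathcal E$ be the event that the following hold throughout the $K$ rounds.

(E1) In every call of a rule, at stage $h$ and state $x$, some sampled action $u$ satisfies $(c+Pv_{h+1})(x,u)\le v_h(x)+\delta$.

(E2) In every execution of step (i),

$$|\bar C-c(x,u)|\le\gamma,\qquad\sup_{g\in\mathcal G}\Big|\frac1N\sum_ig(Y_i)-(Pg)(x,u)\Big|\le\gamma.$$

(E3) For every round $k$, stage $h$, and $j<k$,

$$\sup_{g\in\mathcal G}\Big|\frac1N\sum_i\big(G_{ji}-g(Y_{ji})\big)^+-(P\ell_g)(X_h^j,U_h^j)\Big|\le\gamma.$$

LEMMA 4.2. *The event $\mathcal E$ has probability at least $1-\delta/H$.*

*Proof.* We bound the failure probability of each instance, conditionally on all that happened before its samples were drawn.

For (E1), let $Q(u)=(c+Pv_{h+1})(x,u)$. Its range has length at most $1+2R\le D$. Let $\mu$ attain the minimum defining $\bar Q=(Tv_{h+1})(x)$, and recall that $\bar Q\le v_h(x)$. Markov's inequality, applied to $Q-\inf Q$, shows that the set $\{Q\le\bar Q+\delta\}$ has probability at least $\delta/(D+\delta)$ under $\mu\,d\nu$. Its $\nu$-measure is thus at least $\delta/(2BD)$. All $A$ samples miss it with probability at most $e^{-t}$.

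Next, the Rademacher average of $\mathcal G$ is at most

$$R\sqrt{d/N}+(H+R)/\sqrt N\le D\sqrt{d/N}.$$

By contraction, the same bound holds for the functions $(y,G)\mapsto(G-g(y))^+$. Our choice of $N$ gives $D(2\sqrt d+\sqrt{2t})/\sqrt N\le\gamma$. By Lemma A.1, and Hoeffding's inequality for $\bar C$, an instance of (E2) fails with probability at most $4e^{-t}$.

For (E3), the pair $(X_h^j,U_h^j)$ and the data set for stage $h+1$ are determined before the $Y_{ji}$ are drawn. The pairs $(Y_{ji},G_{ji})$, $1\le i\le N$, are therefore conditionally i.i.d. By Lemma A.1, the failure probability is at most $2e^{-t}$.

There are at most $HK^2N$ calls of rules, each with $A$ executions of step (i), and at most $HK^2$ instances of (E3). The union bound and (3.1) complete the proof. $\square$

### 4.3. Bounds on the values.

LEMMA 4.3. *On $\mathcal E$, every call of a rule for stage $h$, at a state $x$, returns a value no larger than $v_h(x)+5\delta(H-h)$.*

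*Proof.* Within each round, we use backward induction on $h$. Let $u$ be the action provided by (E1), and let $g^\circ=v_{h+1}+5\delta(H-h-1)$. We claim that the fit for this action satisfies

$$[J(\hat g)]_0^{H-h-1}\le(Pg^\circ)(x,u)+3\delta.\tag{4.2}$$

The right-hand side is nonnegative, which settles the case $h=H-1$.

For $h<H-1$, write $g^\circ=f+b$ with $f\in\mathcal F$. Since $g^\circ\ge0$, we have $b\ge-R$. If $b>H+R$, then $g^\circ\ge H$ and (4.2) is immediate. Otherwise $g^\circ\in\mathcal G_0$. By the induction hypothesis, $G_{ji}\le g^\circ(Y_{ji})$ for all $j,i$, so the second term of $J(g^\circ)$ vanishes. From (3.3) and (E2),

$$J(\hat g)\le J(g^\circ)+2\delta\le(Pg^\circ)(x,u)+\gamma+2\delta.$$

This proves (4.2), because $\gamma\le\delta$.

By (E2) and (4.2), the score of $u$ is at most

$$(c+Pv_{h+1})(x,u)+5\delta(H-h-1)+4\delta.$$

By (E1), this is at most $v_h(x)+5\delta(H-h)$. The returned value is the smallest score. $\square$

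For the lower bound, fix $h$. Let $\rho_j\le\kappa$ be the density of $p(\cdot|X_h^j,U_h^j)$ with respect to $\xi$. Define

$$\Delta_h^k=\int\Big(\rho_k-\max_{j<k}\rho_j\Big)^+d\xi,$$

where an empty maximum is zero. This is the mass of the $k$th transition law that the earlier ones do not cover. Let $W_h^k$ be the value returned together with the action $U_h^k$.

LEMMA 4.4. *On $\mathcal E$, for all $k$ and $h$,*

$$(c+P\bar G^k_{h+1})(X_h^k,U_h^k)\le W_h^k+2\delta+2D\Delta_h^k.$$

*Proof.* Let $\hat g$ be the function fitted for the chosen action. We have

$$\rho_k\le\sum_{j<k}\rho_j+\Big(\rho_k-\max_{j<k}\rho_j\Big)^+.$$

Using (4.1), and then (E2) and (E3), we obtain

$$\begin{aligned}\int\bar G^k_{h+1}\rho_k\,d\xi&\le\int\hat g\rho_k\,d\xi+\sum_{j<k}\int\ell_{\hat g}\,\rho_j\,d\xi+2D\Delta_h^k\\&\le J(\hat g)+k\gamma+2D\Delta_h^k.\end{aligned}$$

The dependence of $\hat g$ on the samples is harmless, since (E2) and (E3) are uniform over $\mathcal G$.

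The left-hand side is at most $H-h-1$, so the inequality remains true with $[J(\hat g)]_0^{H-h-1}$ in place of $J(\hat g)$. Finally, add the inequality $c(X_h^k,U_h^k)\le\bar C+\gamma$ and use $(k+1)\gamma\le2\delta$. $\square$

## 5. Analysis of the actor.

*Proof of Theorem 3.1.* For each $h$, the quantities $\Delta_h^k$ telescope:

$$\sum_{k=1}^K\Delta_h^k=\int\max_{k\le K}\rho_k\,d\xi\le\kappa.\tag{5.1}$$

Define

$$Z_k=W_0^k+\sum_{h=0}^{H-1}\Big[(c+P\bar G^k_{h+1})(X_h^k,U_h^k)-W_h^k\Big],$$

and put $W_H^k=0$. The next state of the trajectory and the next call of a rule both use fresh randomness. Hence

$$\mathbf E\big[(P\bar G^k_{h+1})(X_h^k,U_h^k)\big]=\mathbf E[W^k_{h+1}],$$

and $\mathbf E[Z_k]$ is the expected cost of the $k$th trajectory. That trajectory is one execution of the rules of round $k$. The expected cost of the output is therefore $\mathbf E[Z]$, where $Z=K^{-1}\sum_kZ_k$.

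On $\mathcal E$, Lemmas 4.3 and 4.4, together with (5.1), give

$$Z\le v_0(x_0)+5\delta H+2\delta H+\frac{2DH\kappa}K\le v_0(x_0)+8\delta H.$$

In all cases $Z\le H^2$. Since $v_0\ge0$, Lemma 4.2 yields

$$\mathbf E[Z]\le v_0(x_0)+9\delta H=v_0(x_0)+\epsilon.$$

The algorithm performs at most $HK^2NA$ fits. Each needs $N$ simulator calls and the work described in Lemma 4.1. All these numbers are polynomial in the stated parameters. $\square$

*Proof of Theorem 3.2.* Let $a>\alpha_{\mathcal F}$, and choose $f\in\mathcal F$ with $Tf\le f+a$. Set $v_H=0$ and

$$v_h=f+R+(H-h)a,\qquad h<H.$$

This is a certificate; at the last stage we use $T0\le T(f+R)\le f+R+a$.

Apply Theorem 3.1 and let $a$ decrease to $\alpha_{\mathcal F}$. The expected cost of each block of $H$ steps, given the history before that block is planned, is at most

$$H\alpha_{\mathcal F}+2R+1\le H(\alpha_{\mathcal F}+\epsilon).$$

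This proves the bound in expectation. The almost sure bound follows from the strong law for bounded martingale differences, and the last inequality is Lemma 2.2. $\square$

When the family of policies contains optimal decision rules, simulation at decision time can be avoided. The proof uses the forward training method of [16].

COROLLARY 5.1. *Let Assumptions 2.1 and 2.3 hold, with $\mathbb U$ and $\Theta$ finite. Suppose that the optimal cost-to-go functions $V_h^*$ form a certificate, and that for each $h$ some $\mu_\theta$ is an optimal stage-$h$ rule at every state. Given a classification oracle, one can compute $\theta_0,\dots,\theta_{H-1}\in\Theta$ whose successive use has expected cost at most $V_0^*(x_0)+\epsilon$. The time is polynomial in the parameters of Theorem 3.1 and $\ln|\Theta|$.*

*Proof.* Let $Q_h^*=c+PV_{h+1}^*$ and $\epsilon'=\epsilon/(2H)$. From a pair $(x,u)$, simulate one transition. Apply Theorem 3.1 to the remaining stages with accuracy $\epsilon'$, and simulate the output. The total observed cost $\hat Q(x,u)$ lies in $[0,H]$, and its mean lies between $Q_h^*(x,u)$ and $Q_h^*(x,u)+\epsilon'$.

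Having chosen $\theta_0,\dots,\theta_{h-1}$, use them to generate $n$ independent stage-$h$ states $y_i$. Let $\theta_h$ minimize $\sum_{i,u}\mu_\theta(u|y_i)\hat Q(y_i,u)$, with independent estimates $\hat Q$. Comparison with an optimal rule, and the maximal inequality for averages of bounded variables, give

$$\mathbf E\big[Q_h^*(X_h,U_h)-V_h^*(X_h)\big]\le\epsilon'+H\sqrt{\ln|\Theta|/(2n)}.$$

Choose $n$ so that the last term is at most $\epsilon'$. The left-hand sides sum over $h$ to the expected excess cost. $\square$

## 6. Necessity of the critic.

One might hope to dispense with $\mathcal F$ and rely on the policy family alone. For block MDPs with a suitable exploratory distribution, polynomially many samples do suffice [9]. We now show that polynomial time does not. The construction repeats a hidden-clause device of the kind used in [14] for unobserved processes, and conceals the states as in [9].

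THEOREM 6.1. *Consider finite, two-action MDPs satisfying Assumption 2.1, with states coded as binary strings and a family of policies indexed by $\{0,1\}^n$. Suppose that a controller has the simulator, samples from $\xi$, and a classification oracle for the family. Suppose that its total running time, including decision time, is polynomial in $n$, $H$, $\kappa$ and the code length. If its expected $H$-stage cost is always within $1/2$ of the best in the family, then NP = RP.*

*Proof.* Take a 3-CNF formula with $n$ variables and $M$ clauses. Let $s=n+M$, $L=sM$ and $H=nL+2$.

*The process.* After leaving $x_0$, the process makes $L$ passes of $n$ steps each. It carries a hidden label in the set

$$\mathcal Z=(\{1,\dots,M\}\times\{0,1\})\cup\{\text{dead}\}.$$

On entering a pass, a label that is not dead is replaced by a uniformly random clause and the bit $0$. The $i$th action of the pass is read as a truth value for variable $i$, and the bit becomes $1$ if this value satisfies the clause. If a pass ends with bit $0$, the label is dead for the remaining passes.

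After the last pass, the process moves to a state *lose* if the label is dead, and to a state *win* otherwise. Both lead back to $x_0$. The cost is $1$ at *lose* and $0$ elsewhere.

Each transition into a step $h\in\{1,\dots,nL\}$ also draws a uniform tag $\tau\in\{0,1\}^s$. The state with label $z$ is coded as $(h,\chi_h(z,\tau))$, where $\chi_h$ is a permutation of $\mathcal Z\times\{0,1\}^s$. Let $\xi$ give equal mass to the three named states and to each pair $(h,z)$, with uniform tags. Assumption 2.1 then holds with $\kappa=nL(2M+1)+3$.

Policy $\theta$ plays $\theta_i$ at the $i$th step of every pass. The classification problem separates over the coordinates of $\theta$, so the oracle can be implemented in polynomial time.

*The reduction.* Suppose that the formula is satisfiable. Then some policy has cost zero, so the controller reaches *win* from $x_0$ with probability at least $1/2$. This remains true if the $\chi_h$ are independent uniform permutations. Let $q$, a polynomial in $s$, bound the number of states generated, including those on the actual trajectory. We modify the experiment twice.

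First, give every newly generated unnamed state a uniformly random unused code for its step, independently of its label. This experiment can be coupled to agree with the original unless two tags coincide, which has probability at most $q^22^{-s}$. The generated unnamed states now form a forest. Its roots are the successors of $x_0$ and the samples from $\xi$.

Second, send every path that started at $x_0$ to *lose* at its end, whatever its label. The two modified experiments agree until one of these paths would have won. In the second experiment, everything that the controller observes is independent of the clauses drawn in the trees descending from $x_0$.

Condition on these observations. Each of the at most $q$ complete paths from $x_0$ spells out $L$ assignments and meets $L$ independent uniform clauses. If none of its assignments satisfies the formula, the path would have won with probability at most $(1-1/M)^L\le e^{-s}$.

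It follows that, in the second experiment, some pass spells out a satisfying assignment with probability at least

$$\tfrac12-q^22^{-s}-qe^{-s}.$$

This exceeds $1/4$ for large $s$. The experiment can be run in polynomial time from the formula alone, and every assignment it produces can be checked. Hence 3-SAT is in RP. $\square$

The same proof applies to the expected average cost over any polynomial number of steps that is at least $H$. With tolerance $1/(4H)$, such a guarantee also forces a win with probability at least $1/2$.

The construction also explains why the actor of Section 3 must be allowed to leave the family. Remove the tags and reveal the labels. The state space then has polynomial size, and indicator features represent every value function exactly. Yet finding a member of the family whose cost is within $1/2$ of the best still solves 3-SAT. Thus, even with a perfect critic, it is NP-hard to find the best member of the family, while Theorem 3.1 matches its performance in polynomial time.

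## Appendix A. Two standard inequalities.

The Rademacher average of a class $\mathcal A$ at points $z_1,\dots,z_N$ is $\mathbf E[\sup_{a\in\mathcal A}N^{-1}\sum_i\sigma_ia(z_i)]$. Taking the convex hull does not change it. Applying a 1-Lipschitz map to each coordinate does not increase it. These facts and the next lemma can be found in [13].

LEMMA A.1. *Let the functions in $\mathcal A$ take values in a common interval of length $2D$, and let all Rademacher averages of $\mathcal A$ on $N$ points be at most $r$. If $Z_1,\dots,Z_N$ are i.i.d., then with probability at least $1-2e^{-t}$,*

$$\sup_{a\in\mathcal A}\Big|\frac1N\sum_ia(Z_i)-\mathbf E[a(Z_1)]\Big|\le2r+D\sqrt{2t/N}.$$

The second inequality is the scalar case of the regret bound for projected gradient steps [22].

LEMMA A.2. *Let $|a_s|\le2D$, $\beta=1/(2D\sqrt S)$, $w^1=0$ and $w^{s+1}=[w^s+\beta a_s]_0^1$. Then, for every $w\in[0,1]$,*

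$$\sum_{s=1}^S(w-w^s)a_s\le2D\sqrt S.$$

*Proof.* Since the projection is nonexpansive,

$$2\beta(w-w^s)a_s\le(w-w^s)^2-(w-w^{s+1})^2+4\beta^2D^2.$$

Sum over $s$ and divide by $2\beta$. $\square$
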